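# SHARP BOUNDS ON THE INFEASIBILITY THAT A CONVEX FILTER TOLERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomes proposed to judge the iterates of an SQP algorithm by a convex piecewise linear function built from earlier pairs of infeasibility and objective values. We determine how much less tolerant this *convex filter* is than the standard filter. If the function values are bounded, the infeasibilities of the stored pairs have a finite sum, which is false for the standard filter. The best bound on this sum, per unit range of the objective function, is exactly $\bar\theta/(\gamma+(1-\gamma)\log(1-\gamma))$, where $\gamma$ is the relative margin and $\bar\theta$ is the largest penalty parameter allowed. We also consider sums with a positive continuous weight on a fixed compact interval of positive infeasibilities. As $\gamma\to0$, the best bounds for a merit function, the convex filter and the standard filter grow as $\gamma^{-1}$, $\gamma^{-3/2}$ and $\gamma^{-2}$, with sharp constants given by the $L^\infty$, $L^2$ and $L^1$ norms of the weight. With a separate penalty parameter for each of $m$ constraints, the unweighted sum has worst-case order $\gamma^{-(m+3)/2}$ for fixed $m$. The results concern the stored pairs, not the total number of iterations.

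**Key words.** nonlinear programming, merit functions, filter methods, piecewise linear penalty functions, worst-case analysis.

**AMS subject classifications.** 65K05, 90C30, 90C55, 52A40

## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad C(x)=0,\quad x\in\Omega, \tag{1.1}$$

where $C:\mathbb R^n\to\mathbb R^m$ and $\Omega$ is a box. Many algorithms for (1.1) judge a point $x\in\Omega$ by the pair $z=(\varphi,f)$, where $\varphi\ge0$ measures its infeasibility. A *merit function* reduces the pair to the number

$$\psi(z,\theta)=\theta f+(1-\theta)\varphi, \tag{1.2}$$

while a *filter* [9] compares it, coordinate by coordinate, with a list of stored pairs.

Gomes [10] introduced a criterion that lies between these two. It forbids the convex hull of the region forbidden by a filter, so we call it the *convex filter*. His reason for preferring it is that the standard filter tolerates too many poor points. The comparison in [10] is qualitative, and the two filters come with the same guarantee: the infeasibility of the stored pairs tends to zero. Here we ask how much infeasibility each criterion can be made to accept.

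**1.1. Three acceptance criteria.** Fix a margin $\gamma\in(0,1)$ and a largest penalty parameter $\bar\theta\in(0,1]$. Let $z_k=(\varphi_k,f_k)$, $k=1,2,\dots$, be pairs with $\varphi_k>0$. All three criteria require

$$\psi(z_k,\theta)<\psi(z_j,\theta)-\gamma\varphi_j\qquad\text{for all } j<k, \tag{1.3}$$

with $\theta\in[0,\bar\theta]$. They differ only in what $\theta$ may depend on.

- In an *M-sequence* (merit function), one $\theta$ serves for all $j$ and $k$.
- In a *CF-sequence* (convex filter), $\theta$ may depend on $k$.
- In an *SF-sequence* (standard filter), $\theta$ may depend on both $j$ and $k$.

Since (1.3) is affine in $\theta$, an SF-sequence needs only the values $0$ and $\bar\theta$. For $\bar\theta=1$ its definition becomes

$$\varphi_k<(1-\gamma)\varphi_j\quad\text{or}\quad f_k<f_j-\gamma\varphi_j,$$

which is the test of [8, 11], written with strict inequalities.

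**1.2. Earlier work.** Filters are usually shown to force feasibility by a packing argument; see [4, sec. 15.5] and [8]. Lemma 5.1 of [10] carries this argument over to the convex filter. If $\varphi_k\le U$ and the $f_k$ lie in an interval of length $R$, it bounds the number of stored pairs with $\varphi_k\ge\epsilon$ by about $RU/(\gamma\epsilon)^2$. Convexity does not improve this count. A bound of order $1/\epsilon$ for a method based on a standard filter appears in [6].

Chen and Goldfarb [2] use a piecewise linear penalty function of the same type in an interior-point method. Curtis and Nocedal [5] let the penalty parameter vary in an interval at each iteration. We know of no summability result or sharp constant for the convex filter in this literature.

Three ideas from convex geometry will be used. An integral of the support function serves as a potential in the work of Manselli and Pucci [13]. Arya, Arya, da Fonseca and Mount [1] count caps of a convex body by multiplying the volume of a cap by that of a corresponding polar cap. Passing to a parallel body goes back to Dudley [7]. This last idea alone gives the exponent $3/2$ as an upper bound on a fixed interval of infeasibilities (see Lemma 5.1). The constants, the dependence on the interval and the summability need more.

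**1.3. Results and structure of the paper.** We call *tolerance* the largest total infeasibility that a criterion accepts per unit range of $f$, in the limit of a long range. For the standard filter it is infinite. For the convex filter we prove that it equals $\bar\theta/\omega(\gamma)$ for every $\gamma\in(0,1)$, where

$$\omega(\gamma)=\gamma+(1-\gamma)\log(1-\gamma)=\sum_{i\ge2}\frac{\gamma^i}{i(i-1)}\in[\gamma^2/2,\ \gamma^2]. \tag{1.4}$$

For a finer comparison, we confine $\varphi$ to an interval $[\epsilon,U]$ and consider $\sum_k G(\varphi_k)\varphi_k$, with $G$ positive and continuous. The results are shown in Table 1.1. Norms are taken with respect to $d\varphi/\varphi$ on $[\epsilon,U]$. The last two rows are asymptotic as $\gamma\to0$, with $\epsilon$, $U$, $G$ and $\bar\theta$ fixed.

TABLE 1.1. *Tolerance divided by $\bar\theta$.*

| Criterion | Weight $G$ | Number of pairs ($G=1/\varphi$) |
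|---|---|---|
| Merit function | $\gamma^{-1}\Vert G\Vert_\infty$ | $\gamma^{-1}\epsilon^{-1}$ |
| Convex filter | $\gamma^{-3/2}\Vert G\Vert_2/\sqrt2$ | $\frac12\gamma^{-3/2}(\epsilon^{-2}-U^{-2})^{1/2}$ |
| Standard filter | $\gamma^{-2}\Vert G\Vert_1$ | $\gamma^{-2}(\epsilon^{-1}-U^{-1})$ |

For $G=1$, the convex filter sits at the geometric mean of the other two criteria, divided by $\sqrt2$.

Section 2 relates CF-sequences to the algorithm of [10] and treats the two classical criteria. Section 3 gives the exact tolerance, and section 4 the weighted one. In section 5, each constraint receives its own penalty parameter. Section 6 contains the conclusions.

## 2. A measure of tolerance

Algorithm 3.1 of [10] uses $\varphi=\frac12\|C\|_2^2$ and stores the current pair at some of its iterations. To test a trial point, it shifts the current pair and each stored pair $z_j$ to $\bar z_j=(\bar\varphi_j,\bar f_j)$, where

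$$\bar\varphi_j=\min\{\varphi_j-\gamma_cP^{fsb}_{red},\,(1-\gamma)\varphi_j\},\qquad \bar f_j=\min\{f_j-\gamma P^{opt}_{red},\,f_j-(\varphi_j-\bar\varphi_j)\}. \tag{2.1}$$

Here $P^{fsb}_{red}$ and $P^{opt}_{red}$ are the predicted reductions of $\varphi$ and $f$, $\gamma_c$ is a constant, and our $\gamma$ is the $\gamma_f$ of [10].

Unless the algorithm stops, the next iterate lies strictly below a convex piecewise linear function generated by the $\bar z_j$, whose last piece has slope $-\gamma_s<0$. We take the convexity of this function as part of its definition. The forbidden region is then

$$\mathcal K=\operatorname{conv}\{\bar z_j\}+\operatorname{cone}\{(0,1),(1,-\gamma_s)\}. \tag{2.2}$$

A stored pair is discarded when it lies on or above the segment joining its neighbors.

Our first lemma shows that CF-sequences describe what this algorithm can store. The constants $\epsilon_h$ and $\Delta_{min}$ are its restoration threshold and its smallest initial trust-region radius.

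LEMMA 2.1. *Let $\bar\theta=1/(1+\gamma_s)$.*

*(a) The infeasible pairs stored by the algorithm, including those later discarded, form a CF-sequence.*

*(b) Every finite CF-sequence with $\varphi_k\le\epsilon_h\Delta_{min}^2$ is stored in the first iterations of a run on some smooth problem with $n=m=1$, if the subproblems are solved exactly and the stopping tolerances are zero.*

*Proof.* (a) Let $\hat z_j=z_j-\gamma\varphi_j(1,1)$. By (2.1), $\bar z_j\le\hat z_j$. The cone in (2.2) contains $\mathbb R^2_+$, so $\hat z_j\in\mathcal K$ for every pair that is kept. The map $z\mapsto\hat z$ is linear and fixes $(0,1)$, so the same holds for the discarded pairs.

An accepted pair is strictly separated from $\mathcal K$ by a linear function that is nonnegative on the cone. Up to a positive factor, such functions are exactly the $\psi(\cdot,\theta)$ with $\theta\in[0,\bar\theta]$. Since $\psi(\hat z_j,\theta)=\psi(z_j,\theta)-\gamma\varphi_j$, we obtain (1.3).

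(b) Append one pair with very small infeasibility, which satisfies (1.3) with $\theta=0$. Take $\Omega=\mathbb R$, $x_1=0$ and zero Hessian approximations. Given $x_k$ and the radius $\Delta_k$, prescribe

$$C(x_k)=\sqrt{2\varphi_k},\qquad C'(x_k)=-a_k,\qquad f(x_k)=f_k,\qquad f'(x_k)=1.$$

If $a_k>0$ is small enough, the normal step has the maximum length $0.8\Delta_k$, and $\gamma_cP^{fsb}_{red}\le\gamma\min_j\varphi_j$. There is no tangential step, and $P^{opt}_{red}<0$. Hence $\bar z_j=\hat z_j$, and $z_{k+1}\notin\mathcal K$ by (1.3).

Because $P^{opt}_{red}<0$, step 1.7 of the algorithm imposes no other test, and step 1.8.2 stores $z_k$. The new radius is at least $\Delta_{min}$, so step 1.9 does not call the restoration. The points $x_k$ are increasing, and Hermite interpolation supplies $f$ and $C$. $\square$

Multiplying all pairs by a positive number preserves (1.3), so the bound on $\varphi_k$ in (b) is only a choice of units. The problems built in (b) have small Jacobians. Our lower bounds are therefore not claimed for uniformly regular problems.

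From now on we work only with sequences, under the following assumption. It holds for the algorithm whenever its iterates are bounded.

**A1.** $0<\varphi_k\le U$, and the $f_k$ lie in an interval of length $R>0$.

For weighted sums we add a second assumption.

**A2.** $\varphi_k\in I=[\epsilon,U]$, where $0<\epsilon<U$, and $G$ is a positive continuous function on $I$.

We write $L=\log(U/\epsilon)$ and $\|G\|_p^p=\int_IG(y)^p\,dy/y$.

Let $X$ stand for M, CF or SF. Let $S^0_X(R)$ be the supremum of $\sum_k\varphi_k$ over finite $X$-sequences that satisfy A1. Let $S_X(G,R)$ be the supremum of $\sum_kG(\varphi_k)\varphi_k$ over those that also satisfy A2. The *tolerances* are

$$T^0_X=\lim_{R\to\infty}\frac{S^0_X(R)}R,\qquad T_X(G)=\lim_{R\to\infty}\frac{S_X(G,R)}R .$$

They also give lower bounds for every finite range.

LEMMA 2.2. *The limits exist in $[0,\infty]$, and $T_X^0$ does not depend on $U$. For every $R>0$, we have $S^0_X(R)\ge T^0_XR$ and $S_X(G,R)\ge T_X(G)R$.*

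*Proof.* Each class of sequences is closed under taking subsequences and translating $f$. Hence either supremum satisfies $S(R')\le\lceil R'/R\rceil S(R)$. It follows that $S(R')/R'$ tends to $\inf_RS(R)/R$. Independence of $U$ follows by scaling the pairs. $\square$

The two classical criteria are easily settled.

LEMMA 2.3. *We have $T_M(G)=\bar\theta\|G\|_\infty/\gamma$, and $T_{SF}(G)\sim\bar\theta\|G\|_1/\gamma^2$ as $\gamma\to0$. For all $\gamma$, $R$ and $U$, there is an infinite SF-sequence that satisfies A1 and has $\sum_k\varphi_k=\infty$.*

*Proof.* Adding (1.3) over consecutive indices of an M-sequence gives $\sum_k\varphi_k\le(\bar\theta R+U)/\gamma+U$. Conversely, define a *column* at level $y$ as a sequence with $\varphi_k=y$ in which $f$ decreases by a constant $h>\gamma y/\bar\theta$. A column is an M-sequence, and at least $R/h$ of its pairs fit in the range $R$. Taking $y$ to maximize $G$ proves the first assertion.

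In an SF-sequence, the pairs with $\varphi_k\in[(1-\gamma)y,y]$ cannot satisfy (1.3) among themselves with $\theta=0$. They therefore form an M-sequence. Covering $I$ by consecutive intervals $I_i$ of this form, we get

$$T_{SF}(G)\le\frac{\bar\theta}{\gamma}\sum_i\max_{I_i\cap I}G.$$

On the other hand, columns at the levels $y_i=Ur^i$, with $0<r<1-\gamma$, can be concatenated, using $\theta=0$ between different columns. So $T_{SF}(G)\ge(\bar\theta/\gamma)\sum_{y_i\in I}G(y_i)$. For $r=1-\gamma-\gamma^2$, the two sums sample $G$ on grids of mesh $\gamma(1+o(1))$ in $\log y$. Both are thus asymptotic to $\|G\|_1/\gamma$.

Finally, with $h=2\gamma y_i/\bar\theta$, each of the infinitely many columns adds at least $\bar\theta R/(2\gamma)$ to $\sum_k\varphi_k$. $\square$

To finish this section, we introduce coordinates suited to the convex filter:

$$\delta=\frac\gamma{1-\gamma},\qquad \tau=\frac{\bar\theta}{1-\gamma},\qquad w_k=\tau(f_k-\varphi_k),\qquad \ell_k(t)=\varphi_k+tw_k .$$

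Divide (1.3) by $1-\gamma$ and put $t=\theta/\bar\theta$. A sequence is then a CF-sequence if and only if each $k$ has a *certificate* $t_k\in[0,1]$ such that

$$\ell_j(t_k)>\ell_k(t_k)+\delta\varphi_k\qquad\text{for all } j<k. \tag{2.3}$$

This condition is unchanged by a translation of $w$. Under A1, we may thus suppose that

$$0\le w_k\le W=\tau(R+U). \tag{2.4}$$

## 3. The stored infeasibilities are summable

The standard filter lets every level of infeasibility use the whole range of $f$ again. The convex filter does not, because different levels compete for the same penalty parameters. To see this, we follow the best value of every merit function at once.

LEMMA 3.1. *Every CF-sequence that satisfies A1 has*

$$\sum_k\varphi_k\le\frac1{\omega(\gamma)}\left[\bar\theta R+U\left(4+\log\frac{2(R+U)}{\gamma U}\right)\right]. \tag{3.1}$$

*Proof.* Call $k$ *exceptional* if $t_kW<\delta\varphi_k/2$. For such $k$, (2.3) and (2.4) give $\varphi_j>(1+\delta/2)\varphi_k$ for all $j<k$. The exceptional infeasibilities thus decrease geometrically, and their sum is at most $U(1+2/\delta)\le2U/\gamma$.

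For the other indices, let $V=(1+\delta)U$ and $B=2W/\gamma$. On $[0,1]$, define

$$\mu_0(t)=tW+\min\{V,tB\},\qquad \mu_k=\min\{\mu_{k-1},\ell_k\}.$$

These functions are concave and nonnegative, and they vanish at $t=0$.

If $k$ is not exceptional, then $t_k>0$ and $t_kB\ge\delta\varphi_k/\gamma=(1+\delta)\varphi_k$. Together with (2.3), this gives

$$\mu_{k-1}(t_k)\ge(1+\delta)\varphi_k+t_kw_k .$$

By concavity, $\mu_{k-1}(st_k)\ge s\mu_{k-1}(t_k)$ for $s\in[0,1]$. Since $\mu_k\le\ell_k$, we deduce that

$$\mu_{k-1}(st_k)-\mu_k(st_k)\ge\big(s(1+\delta)-1\big)\varphi_k .$$

Integrating over $1/(1+\delta)\le s\le1$ with respect to $ds/s$, we obtain

$$\int_0^1(\mu_{k-1}-\mu_k)\frac{dt}t\ \ge\ \big(\delta-\log(1+\delta)\big)\varphi_k=\frac{\omega(\gamma)}{1-\gamma}\,\varphi_k. \tag{3.2}$$

The integrals on the left are nonnegative for every $k$, and their sum is at most

$$\int_0^1\mu_0\frac{dt}t\le W+V\big(1+\max\{0,\log(B/V)\}\big).$$

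Now $(1-\gamma)W\le\bar\theta R+U$, $(1-\gamma)V=U$ and $B/V\le2(R+U)/(\gamma U)$. Adding the exceptional terms, whose sum is at most $2U/\omega(\gamma)$ by (1.4), gives (3.1). $\square$

The constant in (3.2) cannot be improved. The extremal sequences work like an odometer. Between two moves of a very infeasible pair, a whole sequence of the same kind is run at much smaller infeasibilities.

LEMMA 3.2. *We have $T^0_{CF}\ge\bar\theta/\omega(\gamma)$.*

*Proof.* We use the coordinates $(\varphi,w)$. The ranges of $w$ and of $\tau f$ differ by at most $\tau U$, so the tolerance per unit range of $w$ is $T=T^0_{CF}/\tau$. It is finite by Lemma 3.1, and positive because columns are CF-sequences. The proof of Lemma 2.2 applies equally to ranges of $w$.

Fix $c\in(0,T)$. For any interval $J$, any $s\in(0,1]$ and any $\eta>0$, there is a finite CF-sequence with

$$w_k\in J,\qquad \varphi_k\le\eta,\qquad t_k\le s,\qquad \sum_k\varphi_k\ge cs|J|. \tag{3.3}$$

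Indeed, Lemma 2.2 gives a sequence with $w_k\in sJ$, $\varphi_k\le\eta$ and the required sum. It remains to divide each $w_k$ by $s$ and multiply each $t_k$ by $s$. We call such a sequence a *block*.

Choose $h>\delta$, a partition $1=y_0<y_1<\dots<y_p=1+\delta$, and numbers $s_i\in(0,1/y_i)$. For $\nu=0,1,2,\dots$, perform the following cycle.

1. Append the *large pair* $(\varphi,w)=(1,-\nu h)$, with certificate $1$.
2. For $i=p,p-1,\dots,1$, append a block with $J=[y_{i-1}-\nu h,\ y_i-\nu h]$ and $s=s_i$. Take $\eta$ so small that $(1+\delta)\eta$ is less than $1-s_iy_i$ and less than every earlier infeasibility.

Let us verify (2.3). Every pair that precedes cycle $\nu$ has $\ell_j(1)\ge1-(\nu-1)h$. This exceeds $1+\delta-\nu h$, so the large pair is accepted.

Now let $(\varphi_k,w_k)$ belong to block $i$ of cycle $\nu$. Inside the block, (2.3) holds by construction. A pair from an earlier block has $w_j\ge w_k$ and $\varphi_j>(1+\delta)\varphi_k$, so (2.3) holds for it too. An earlier large pair has $\varphi_j=1$ and $w_j\ge-\nu h$, and therefore

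$$(1+\delta)\varphi_k+t_k(w_k-w_j)\le(1+\delta)\eta+s_iy_i<\varphi_j .$$

Each cycle extends the range of $w$ by $h$. Hence, by (3.3),

$$hT\ge1+c\sum_{i=1}^ps_i(y_i-y_{i-1}).$$

Let $h\to\delta$, $c\to T$ and $s_i\to1/y_i$, and refine the partition. We find that

$$\delta T\ge1+T\log(1+\delta).$$

Since $T$ is finite, $T^0_{CF}=\tau T\ge\tau/(\delta-\log(1+\delta))=\bar\theta/\omega(\gamma)$. $\square$

We can now state our first main result.

THEOREM 3.3. *For all $\gamma\in(0,1)$ and $\bar\theta\in(0,1]$,*

$$T^0_{CF}=\frac{\bar\theta}{\gamma+(1-\gamma)\log(1-\gamma)},\qquad\text{while}\qquad T^0_{SF}=\infty .$$

*For all $R$ and $U$, $S^0_{CF}(R)$ lies between $T^0_{CF}R$ and the right-hand side of (3.1). In particular, if the algorithm of [10], with forbidden region (2.2), generates bounded iterates, then $\sum\|C(x_k)\|_2^2<\infty$, where the sum is over the stored iterates.*

*Proof.* Combine Lemmas 2.1, 2.2, 2.3, 3.1 and 3.2. $\square$

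Under one more hypothesis, summability extends to all iterations. In [10], an iteration that stores nothing reduces $f$ by at least a fixed multiple of $\varphi(x_k)$. Suppose, in addition, that the other iterations increase $f$ by at most a fixed multiple of $\varphi(x_k)$. For bounded iterates, the total increase of $f$ is then finite, and hence so is its total decrease. Thus $f(x_k)$ has bounded variation and $\sum_k\varphi(x_k)<\infty$ over the whole run.

## 4. The convex filter lies halfway between the other criteria

The sequences of Lemma 3.2 use extremely small infeasibilities. We now examine what happens when $\varphi$ stays in $I=[\epsilon,U]$.

An accepted pair enlarges the convex hull of the earlier pairs, and it lowers the envelope of the lines $\ell_j$. Either of the two areas so consumed can be very small, but their product cannot. This is a planar form, with a sharp constant, of the reciprocity between caps used in [1].

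To control the variation of the weight, let $\alpha(y)=G(y)^2/y$ and

$$\chi(\eta)=\max\{\alpha(y)/\alpha(\tilde y)\mid y,\tilde y\in I,\ |\tilde y-y|\le2\eta y\},\qquad \beta(\eta)=\tfrac12+\eta+\eta^2 .$$

As $\eta\to0$, we have $\chi(\eta)\to1$ and $\beta(\eta)\to1/2$.

LEMMA 4.1. *Suppose that $\gamma\le1/3$ and $0<\eta\le1/4$. Every CF-sequence that satisfies A1 and A2 has*

$$\sum_kG(\varphi_k)\varphi_k\le\left[\frac{\sqrt{\chi(\eta)\beta(\eta)}\,\|G\|_2}{\gamma^{3/2}}+\frac{(2+4L)\|G\|_\infty}{\eta\gamma}\right](\bar\theta R+4U). \tag{4.1}$$

*Proof.* In this proof, $z_k$ denotes $(\varphi_k,w_k)$, and $\mu_k=\min_{j\le k}\ell_j$ on the whole real line. For $k\ge2$, put

$$D_k=\delta\varphi_k,\qquad g_k=\mu_{k-1}-\ell_k,\qquad A_k=\int_{-\eta}^{1+\eta}\max\{g_k,0\}\,dt .$$

The function $g_k$ is concave, and $g_k(t_k)>D_k$ by (2.3). Since $\max\{g_k,0\}=\mu_{k-1}-\mu_k$, we have

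$$\sum_{k\ge2}A_k\le\int_{-\eta}^{1+\eta}(U+|t|W)\,dt\le\beta(\eta)(W+2U). \tag{4.2}$$

We divide the indices $k\ge2$ into three groups.

*First group.* Suppose that $g_k(t_k-\eta)\ge0$ or $g_k(t_k+\eta)\ge0$. Concavity gives $A_k\ge\eta D_k/2$. By (4.2) and $\beta(\eta)<1$, these indices satisfy

$$\sum\varphi_k\le\frac{2(W+2U)}{\eta\delta}. \tag{4.3}$$

For every other index, $g_k$ vanishes at two points $t_k-a_-$ and $t_k+a_+$, with $0<a_\pm<\eta$. By concavity,

$$A_k\ge D_k(a_-+a_+)/2.$$

There is some $j<k$ with $\ell_j(t_k+a_+)=\ell_k(t_k+a_+)$, and this $j$ has $\ell_j(t_k)-\ell_k(t_k)>D_k$. The segment from $z_k$ to $z_j$ therefore contains the first of the points

$$p_+=z_k+D_k\left(1+\frac{t_k}{a_+},\,-\frac1{a_+}\right),\qquad p_-=z_k+D_k\left(1-\frac{t_k}{a_-},\,\frac1{a_-}\right).$$

In the same way, $p_-$ lies on a segment from $z_k$ to an earlier pair.

Let $\Gamma_k$ be the triangle with vertices $z_k$, $p_+$ and $p_-$. It is contained in $\operatorname{conv}\{z_1,\dots,z_k\}$. It is also contained in the half-plane $\varphi+t_kw\le\ell_k(t_k)+D_k$, which misses $\operatorname{conv}\{z_1,\dots,z_{k-1}\}$. The triangles are thus disjoint subsets of $I\times[0,W]$. The area of $\Gamma_k$ is $|\Gamma_k|=\frac12D_k^2(1/a_-+1/a_+)$, so

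$$|\Gamma_k|\,A_k\ge D_k^3\,\frac{(a_-+a_+)^2}{4a_-a_+}\ge D_k^3. \tag{4.4}$$

Let $a=\min\{a_-,a_+\}$.

*Second group.* Suppose that $a\ge\delta/\eta$. On $\Gamma_k$, we then have $|\varphi-\varphi_k|\le2D_k/a\le2\eta\varphi_k$. By (4.4),

$$\delta^3G(\varphi_k)^2\varphi_k^2=\alpha(\varphi_k)D_k^3\le\chi(\eta)\,A_k\iint_{\Gamma_k}\alpha(\varphi)\,d\varphi\,dw .$$

The double integrals add up to at most $W\|G\|_2^2$. The Cauchy–Schwarz inequality and (4.2) give

$$\sum G(\varphi_k)\varphi_k\le\delta^{-3/2}\sqrt{\chi(\eta)\beta(\eta)}\,\|G\|_2\,(W+2U). \tag{4.5}$$

*Third group.* Suppose that $a<\delta/\eta$, so that $D_k/a>\eta\varphi_k$. The side $[p_-,p_+]$ contains $z_k+(D_k,0)$, and also a point with $|w-w_k|=\eta\varphi_k$. These two points and $z_k$ span a triangle inside $\Gamma_k$ of area $\eta\varphi_kD_k/2$. On this triangle, $\varphi\le(1+\delta+\eta)\varphi_k\le2\varphi_k$. Hence the integral of $1/\varphi$ over $\Gamma_k$ is at least $\eta\delta\varphi_k/4$. Its integral over $I\times[0,W]$ is $LW$, so

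$$\sum\varphi_k\le\frac{4LW}{\eta\delta}. \tag{4.6}$$

Multiply (4.3) and (4.6) by $\|G\|_\infty$ and add them to (4.5). Then use $\delta\ge\gamma$ and $(W+2U)/\delta\le(\bar\theta R+3U)/\gamma$. The term $k=1$ is at most $\|G\|_\infty U$, and is covered by replacing $3U$ with $4U$. $\square$

For the lower bounds, we let a curve move down the $(\varphi,f)$-plane at unit speed and take pairs from it at regular times. Let $\theta(\cdot)$ be a $C^1$ function from a subinterval of $I$ to $(0,\bar\theta]$. Let $b$ be a primitive of $1-1/\theta$, and define

$$\mathcal B(\tilde y,y)=b(\tilde y)-b(y)-b'(y)(\tilde y-y).$$

LEMMA 4.2. *Let $Y$ be a finite set of levels in the domain of $\theta$. Assign to each $y\in Y$ an arithmetic progression of times with difference $h(y)>0$. Suppose that*

$$\mathcal B(\tilde y,y)+r-\tilde r>\gamma\tilde y/\theta(y) \tag{4.7}$$

*whenever $\tilde r\le r$ are times of $\tilde y$ and $y$, respectively, and $(\tilde y,\tilde r)\ne(y,r)$. Then*

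$$T_{CF}(G)\ge\sum_{y\in Y}G(y)y/h(y).$$

*Proof.* At each time $r\in[0,R]$ of a level $y$, append the pair $z=(y,b(y)-r)$, breaking ties arbitrarily. For an earlier pair $\tilde z=(\tilde y,b(\tilde y)-\tilde r)$, we have

$$\psi(\tilde z,\theta(y))-\psi(z,\theta(y))=\theta(y)\big[\mathcal B(\tilde y,y)+r-\tilde r\big]>\gamma\tilde y. \tag{4.8}$$

So this is a CF-sequence. As $R\to\infty$, its range of $f$ is $R+O(1)$, and level $y$ occurs $R/h(y)+O(1)$ times. $\square$

To attain the constant in (4.4), we make neighboring levels take turns.

LEMMA 4.3. *For fixed $I$, $G$ and $\bar\theta$,*

$$\liminf_{\gamma\to0}\gamma^{3/2}T_{CF}(G)\ge\bar\theta\|G\|_2/\sqrt2 .$$

*Proof.* Fix $\theta_*\in(0,\bar\theta)$ and define $\theta:I\to[\theta_*,\bar\theta]$ by

$$\theta(y)^2=\theta_*^2+\frac{\bar\theta^2-\theta_*^2}{\|G\|_2^2}\int_\epsilon^yG(s)^2\,\frac{ds}s .$$

Then $b''=\theta'/\theta^2$ is positive and continuous.

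Choose finitely many disjoint closed intervals $J\subset I$, independently of $\gamma$. For each of them, let $q_J=\min_Jb''$ and fix $M_J>\max J/\min_J\theta$. Put

$$h_J=\gamma M_J,\qquad d_J=(h_J/q_J)^{1/2}.$$

Place at least $|J|/d_J$ levels in $J$, with spacing $d_J$. Give them the times $h_J\mathbb Z$ and $h_J(\mathbb Z+\frac12)$ alternately.

If $y,\tilde y\in J$, the right-hand side of (4.7) is less than $h_J$. The left-hand side is at least $h_J$, as the following cases show.

- If $\tilde y=y$, then $r-\tilde r\ge h_J$.
- If the levels are neighbors, then $r-\tilde r\ge h_J/2$ and $\mathcal B\ge q_Jd_J^2/2=h_J/2$.
- Otherwise, $\mathcal B\ge2h_J$.

For levels in different intervals, $\mathcal B$ has a positive lower bound that does not depend on $\gamma$. So (4.7) also holds for them when $\gamma$ is small. Lemma 4.2 gives

$$\liminf_{\gamma\to0}\gamma^{3/2}T_{CF}(G)\ge\sum_J|J|\,q_J^{1/2}M_J^{-3/2}\min_{y\in J}\,yG(y).$$

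Let the intervals become short and nearly cover $I$, and let each $M_J$ approach its lower bound. The sum tends to

$$\int_IyG\sqrt{b''}\,\Big(\frac\theta y\Big)^{3/2}dy=\int_IG\sqrt{\frac{\theta\theta'}y}\,dy=\sqrt{\frac{\bar\theta^2-\theta_*^2}2}\,\|G\|_2 .$$

It remains to let $\theta_*\to0$. $\square$

A simpler choice of levels gives a bound that is uniform in $\gamma$ and $L$. We write $T_{CF}(1)$ for the tolerance with $G\equiv1$ on $I$.

LEMMA 4.4. *For all $\gamma\in(0,1)$ and $L>0$,*

$$T_{CF}(1)\ge\frac{\bar\theta}{27}\min\{\sqrt L\,\gamma^{-3/2},\ \gamma^{-2}\}.$$

*Proof.* Let $\Lambda=\min\{L,1/(9\gamma)\}$. On $[Ue^{-\Lambda},U]$, take

$$\theta(y)=\frac{\bar\theta}{1+\Lambda^{-1}\log(U/y)}\in[\bar\theta/2,\bar\theta].$$

Then $b''(y)=1/(\bar\theta\Lambda y)$, so

$$\mathcal B(\tilde y,y)=\frac{\tilde y}{\bar\theta\Lambda}\,(\xi-1+e^{-\xi}),\qquad \xi=\log(\tilde y/y).$$

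Let $d=3\sqrt{\gamma\Lambda}\le1$. Use the levels $Ue^{-id}$, $0\le i\le\Lambda/d$, and put $h(y)=3\gamma y/\bar\theta$.

For $|\xi|\ge d$, we have $\xi-1+e^{-\xi}\ge d^2/3$. Hence $\mathcal B(\tilde y,y)\ge h(\tilde y)$ for distinct levels. For equal levels, $r-\tilde r\ge h(\tilde y)$. Since $h(\tilde y)>\gamma\tilde y/\theta(y)$, condition (4.7) holds.

There are at least $\Lambda/d$ levels, so $T_{CF}(1)\ge\bar\theta\sqrt\Lambda/(9\gamma^{3/2})$. This implies the stated bound. $\square$

The next theorem gathers the results of this section.

THEOREM 4.5. *Let $I$ and $G$ be as in A2.*

*(a) As $\gamma\to0$, with $I$, $G$ and $\bar\theta$ fixed,*

$$T_M(G)=\frac{\bar\theta\|G\|_\infty}\gamma,\qquad T_{CF}(G)\sim\frac{\bar\theta\|G\|_2}{\sqrt2\,\gamma^{3/2}},\qquad T_{SF}(G)\sim\frac{\bar\theta\|G\|_1}{\gamma^2}.$$

*In particular, $T_{CF}(1)^2\sim\frac12T_M(1)\,T_{SF}(1)$.*

*(b) For all $\gamma\le1/3$ and $L\ge1$,*

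$$\frac1{27}\le\frac{T_{CF}(1)}{\bar\theta\min\{\sqrt L\,\gamma^{-3/2},\ \gamma^{-2}\}}\le26 .$$

*(c) There is an absolute constant $c_0$ such that, for $\gamma\le1/3$, a CF-sequence that satisfies A1 has at most $c_0\gamma^{-3/2}(R/\epsilon+L+1)$ pairs with $\varphi_k\ge\epsilon$.*

*Proof.* (a) The first and third formulas are in Lemma 2.3, and Lemma 4.3 gives the lower bound in the second. For the upper bound, divide (4.1) by $R\gamma^{-3/2}$. Then let $R\to\infty$, $\gamma\to0$ and $\eta\to0$, in this order.

(b) The lower bound is Lemma 4.4. If $L\le1/\gamma$, use (4.1) with $G=1$ and $\eta=1/4$, so that $\chi(\eta)\le3/2$. The bracket is at most

$$2\sqrt L\,\gamma^{-3/2}+24L/\gamma\le26\sqrt L\,\gamma^{-3/2}.$$

If $L>1/\gamma$, Theorem 3.3 and (1.4) give $T_{CF}(1)\le T^0_{CF}\le2\bar\theta/\gamma^2$.

(c) Apply (4.1), with $G=1$ and $\eta=1/4$, to the subsequence with $\varphi_k\in[y,2y]$. This subsequence has $O(\gamma^{-3/2}(R/y+1))$ pairs. Now add over $y=2^i\epsilon\le U$, $i\ge0$. $\square$

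Part (c) replaces the estimate $RU/(\gamma\epsilon)^2$ of [10]. Part (b) shows that the tolerance grows like $\sqrt L$ until $L$ is of order $1/\gamma$, and only then reaches the order found in Theorem 3.3.

For the margins used in practice, the square-root regime is the relevant one. Take $\gamma=10^{-6}$, as in the experiments of [10], with $\bar\theta=1$ and $U/\epsilon=10^{12}$. For $G=1$, the three leading terms in (a) are about $10^6$, $3.7\cdot10^9$ and $2.8\cdot10^{13}$.

## 5. A filter that uses one penalty parameter per constraint

As in the multidimensional filter of [12], the violations of the constraints may be kept apart. Let $v\in\mathbb R^m_+$ be the vector of violations, let $\varphi>0$ be the sum of its components, and let $z=(v,f)$. For $\theta=(\theta_0,\hat\theta)$ in the unit simplex of $\mathbb R^{1+m}$, replace (1.2) by

$$\psi(z,\theta)=\theta_0f+\hat\theta^Tv .$$

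A CF-sequence is again one in which each $k$ has a $\theta$ that satisfies (1.3). For $m=1$, this is the earlier definition with $\bar\theta=1$. Lemma 2.2 remains valid, with the same proof.

In this section, $c_1,c_2,\dots$ are positive constants that depend only on $m$. We begin with a packing estimate of a classical kind (compare [7]).

LEMMA 5.1. *Suppose that $p_1,\dots,p_N$ lie in a set of diameter at most $5$ in an $m$-dimensional affine space, and that each $p_k$ is at distance at least $\gamma/4$ from the convex hull of its predecessors. Then $N\le c_1\gamma^{-(m+1)/2}$.*

*Proof.* For each $k$, take a unit vector $n_k$, parallel to the affine space, with $n_k^T(p_k-p_j)\ge\gamma/4$ for all $j<k$. Consider the cap of the unit ball around $p_k$ given by $n_k^T(p-p_k)>1-\gamma/4$. It misses the unit balls around all earlier points, so these caps are disjoint. Each has height $\gamma/4$ and base radius at least $\sqrt\gamma/2$, and all of them lie in a ball of radius $6$. Comparing volumes gives the result. $\square$

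Applied at each scale of $\varphi$ separately, this lemma would not give a finite sum. We instead project the pairs centrally from a feasible pair $(0,\lambda)$, which brings all scales together, and integrate over $\lambda$.

LEMMA 5.2. *Every CF-sequence that satisfies A1 has*

$$\sum_k\varphi_k\le c_2\,\gamma^{-(m+3)/2}\left(R+U\log\frac{2(R+U)}{\gamma U}\right). \tag{5.1}$$

*Proof.* Suppose that $f_k\in[0,R]$, and let $\theta^k=(\theta^k_0,\hat\theta^k)$ be the parameter used for index $k$.

Call $k$ *exceptional* if $\theta^k_0R<\gamma\varphi_k/4$. If $j<k$ are exceptional and $\varphi_j,\varphi_k\in(y/2,y]$, then (1.3) gives

$$(\hat\theta^k)^T(v_j-v_k)>\gamma\varphi_j-\theta_0^kR>\gamma y/4 .$$

Since $\|\hat\theta^k\|_2\le1$, Lemma 5.1 applies to the corresponding points $v_k/y$. Adding over $y=U,U/2,\dots$, we see that the exceptional infeasibilities have sum at most $2c_1U\gamma^{-(m+1)/2}$.

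Now fix $s\in\{1,\frac12,\frac14,\dots\}$ and consider the remaining indices with $\theta^k_0\in(s/2,s]$. They satisfy $\varphi_k\le U_s=\min\{U,4sR/\gamma\}$. To each of them, assign the interval

$$J_k=\{\lambda\in\mathbb R\mid 0\le\psi(z_k,\theta^k)-\theta_0^k\lambda\le\gamma\varphi_k/2\}.$$

Its length is at least $\gamma\varphi_k/(2s)$. Since $0\le(\hat\theta^k)^Tv_k\le\varphi_k$, every $\lambda\in J_k$ has $|f_k-\lambda|\le2\varphi_k/s$. Hence all of the $J_k$ lie in one interval of length $R+4U_s/s$.

Fix $\lambda$. For the indices under consideration with $\lambda\in J_k$, put

$$p_k=\frac1{\varphi_k}\big(s(f_k-\lambda),\,v_k\big).$$

These points lie in the product of $[-2,2]$ with the unit simplex of $\mathbb R^m$. This set has dimension $m$ and diameter less than $5$.

The vector $n=(\theta^k_0/s,\hat\theta^k)$ has norm at most $\sqrt2$. By the definition of $J_k$, we have $n^Tp_k\le\gamma/2$. For $j<k$, (1.3) gives

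$$n^Tp_j=\frac{\psi(z_j,\theta^k)-\theta^k_0\lambda}{\varphi_j}>\gamma .$$

By Lemma 5.1, $\lambda$ belongs to at most $c_1\gamma^{-(m+1)/2}$ of the intervals $J_k$. Integrating over $\lambda$, we get

$$\sum\varphi_k\le2c_1\gamma^{-(m+3)/2}(sR+4U_s)$$

for this value of $s$. Finally, $\sum_ss=2$ and

$$\sum_sU_s\le U\big(3+\max\{0,\log_2(4R/(\gamma U))\}\big).$$

Since the logarithm in (5.1) is at least $\log 2$, the result follows. $\square$

The moving curve of Lemma 4.2 now becomes a moving surface.

LEMMA 5.3. *We have $T^0_{CF}\ge c_3\gamma^{-(m+3)/2}$.*

*Proof.* Write $v=\varphi\pi$, with $\pi$ in the unit simplex. Consider the vectors $v$ with $Ue^{-1/\gamma}\le\varphi\le U$ and $\pi_i\ge1/(2m)$ for all $i$. Let

$$b(v)=\gamma\varphi\big(\log(\varphi/U)-1\big)+\varphi\sum_{i=1}^m\pi_i\log\pi_i .$$

The components of $\rho=-\nabla b(v)$ are

$$\rho_i=\gamma\log(U/\varphi)-\log\pi_i\in[0,\,1+\log(2m)].$$

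Hence $\theta(v)=(1,\rho)/(1+\sum_i\rho_i)$ lies in the unit simplex, and $\theta_0(v)\ge1/K$, where $K=1+m(1+\log(2m))$. With $\xi=\log(\tilde\varphi/\varphi)$, a direct computation gives

$$\mathcal B(\tilde v,v):=b(\tilde v)-b(v)-\nabla b(v)^T(\tilde v-v)=\tilde\varphi\left[\gamma(\xi-1+e^{-\xi})+\sum_i\tilde\pi_i\log\frac{\tilde\pi_i}{\pi_i}\right].$$

Both terms in the bracket are nonnegative. The first exceeds $K\gamma$ if $|\xi|\ge K+1$. By Pinsker's inequality [3], the second is at least $\frac12\|\tilde\pi-\pi\|_1^2$, so it exceeds $K\gamma$ if $\|\tilde\pi-\pi\|_1\ge2\sqrt{K\gamma}$.

We can choose at least $1/((K+1)\gamma)$ values of $\varphi$ and at least $c_4\gamma^{-(m-1)/2}$ values of $\pi$ with these separations. Take all of their products as levels. Give the level $v$ the times $2K\gamma\varphi\,\mathbb Z$, and append the pair $z=(v,b(v)-r)$ at each of its times $r\in[0,R]$. As in (4.8), every earlier pair $\tilde z$ satisfies

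$$\psi(\tilde z,\theta(v))-\psi(z,\theta(v))=\theta_0(v)\big[\mathcal B(\tilde v,v)+r-\tilde r\big]>\gamma\tilde\varphi .$$

So we have a CF-sequence, whose range of $f$ is $R+O(1)$. Each level adds $R/(2K\gamma)+O(1)$ to the total infeasibility. Multiplying by the number of levels and letting $R\to\infty$ completes the proof. $\square$

THEOREM 5.4. *With one penalty parameter for each of $m$ constraints, the infeasibilities of a CF-sequence that satisfies A1 are summable. For all $\gamma\in(0,1)$,*

$$c_3\,\gamma^{-(m+3)/2}\le T^0_{CF}\le c_2\,\gamma^{-(m+3)/2},$$

*where $c_2$ and $c_3$ depend only on $m$.*

*Proof.* This follows from Lemmas 5.2 and 5.3. $\square$

## 6. Conclusions

Taking the convex hull of a filter changes what the filter guarantees. For sequences with bounded function values, we have shown the following.

- The stored infeasibilities become summable, and the best constant per unit range of $f$ is known exactly for every margin.
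- On a fixed interval of infeasibilities, and as the margin tends to zero, the $L^1$ law of the standard filter becomes an $L^2$ law. The exponent of the margin moves halfway towards that of a merit function.
- Summability survives when each constraint has its own penalty parameter. Each additional constraint raises the exponent of $1/\gamma$ by one half.

These statements describe the acceptance criterion. A bound on the total number of iterations would also have to account for the step lengths and the restoration.

Three questions remain open. We do not know the exact tolerance when $\gamma L$ is of order one, or the sharp constant in Theorem 5.4 for $m\ge2$. Nor do we know whether the algorithm of [10] can attain our lower bounds on uniformly regular problems, where the predicted reductions enlarge the margins in (2.1).
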